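# The Exact Order of the Fused Lasso Risk in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the estimation risk of the constrained fused lasso in linear regression with a general design. Wang, Madrid Padilla, Yu and Rinaldo (2022) bounded the error from above for piecewise-constant coefficients with evenly spaced change points and a tuning parameter no smaller than the true total variation. We prove matching upper and lower bounds for every coefficient vector, tuning parameter and noise level. The main condition on the design is an isometry property for dyadic step functions, at an order that cannot in general be reduced. For piecewise-constant coefficients the rate is explicit. In the setting of Wang et al., it removes a logarithmic factor, replaces the quadratic cost of a loose constraint by a two-thirds power, and lowers the sample size from a power of the dimension $p$ to $s\log(p/s)$ for $s$ change points. An information criterion attains the risk of the best tuning parameter.

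## 1 INTRODUCTION

When the covariates of a regression have a natural order, neighbouring coefficients are often equal. We consider the model

$$y=Ax^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

with design $A\in\mathbb R^{n\times p}$, and the constrained fused lasso (Rudin et al., 1992; Tibshirani et al., 2005)

$$\hat x=\hat x(V)\in\operatorname*{arg\,min}\{\|y-Ax\|^2:\ \|Dx\|_1\le V\},\tag{2}$$

where $(Dx)_i=x_{i+1}-x_i$. Write $V^*=\|Dx^*\|_1$ and let $s$ be the number of change points of $x^*$.

Our starting point is the main theorem of Wang et al. (2022). They assume that all segments of $x^*$ have length at least $c_0p/(s+1)$, that $V\ge V^*$, and that $A$ satisfies a restricted isometry condition (RIC) on unit vectors of total variation of order $V$. They show that, with high probability,

$$\|\hat x-x^*\|^2\lesssim\sigma^2\log(p\vee n)\Big\{s\log\frac p{s+1}+\frac{p(V-V^*)^2}{s+1}\Big\}.\tag{3}$$

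They give no lower bound and leave the case $V<V^*$ open. Their RIC also forces $n\gtrsim\min\{p,V\sqrt p\}$, however small $s$ is (see Section 2.2).

More is known for special designs. For $A=I$, Guntuboyina et al. (2020) obtain the rate $\sigma^2s\log(ep/s)+p(V-V^*)^2$ under a spacing condition, and show that the logarithm is needed for one jump. Penalised versions are treated by Dalalyan et al. (2017), van de Geer (2020) and Ortelli and van de Geer (2021).

For Gaussian $A$, noiseless recovery takes about $\sqrt{sp}$ rows in the worst case (Cai and Xu, 2015), while order $(p/\Delta)\log^2p$ rows suffice when the jumps are $\Delta$ apart (Genzel et al., 2022). See also Genzel and Stollenwerk (2023) on uniform recovery and Tran et al. (2022) on general graphs. For Gaussian $A$, even spacing and $V=V^*$, the rate $\sigma^2s\log(ep/s)$ can be deduced by combining Guntuboyina et al. (2020) with Oymak et al. (2013). These arguments use the distribution of $A$ and do not apply to a fixed design.

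Non-convex methods are analysed by Xu and Fan (2021) and Xu et al. (2020). The latter reach $\sigma^2s\log(ep/s)$ without a spacing condition, given a sparsity level of order $s$. We show that the fused lasso does pay for short segments, and we find the price.

Our contributions are the following.

- Theorem 1 gives the order of $\mathbb E\|\hat x-x^*\|^2$ for every $x^*$, $V$ and $\sigma$, under a deterministic condition on $A$. To our knowledge, no two-sided result of this kind was available for a general fixed design.
- Theorem 2 makes the rate explicit for piecewise-constant $x^*$, with arbitrary spacing and with $V$ on either side of $V^*$. Corollary 3 improves both terms of (3), including under the original RIC.
- Propositions 4 and 5 show that sub-Gaussian designs satisfy our condition at the optimal sample size, and that its order is sharp.
- Theorem 6 chooses $V$ from the data at a constant cost. Proposition 7 covers the estimator with a total variation penalty alone, whose analysis Wang et al. left open.

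### 1.1 Notation and Problem Setup

Let $p\ge2$ and $[p]=\{1,\dots,p\}$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_I$ for the indicator vector of $I$, and $\mathcal B(V)=\{x:\|Dx\|_1\le V\}$. The design is fixed; a random design independent of $\epsilon$ is handled by conditioning. Our results hold for any measurable choice of minimiser in (2). Constants $c,C,C_0$ are positive and depend only on the parameters $\alpha,\beta$ of Definition 1, and on $c_0$ where it appears.

The family $\mathcal D$ of *dyadic intervals* is a binary tree with root $[p]$. An interval $I$ with $|I|\ge2$ is split into its first $\lceil|I|/2\rceil$ and last $\lfloor|I|/2\rfloor$ points. A *dyadic partition* is obtained from $\{[p]\}$ by finitely many such splits. Let $\mathcal S_K$ be the set of vectors that are constant on the cells of some dyadic partition with at most $K$ cells.

Theorems 1 and 6 assume nothing about the shape of $x^*$. Explicit rates are stated for the following model.

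**Model 1.** The data follow (1), and $x^*$ has change point set $S=\{i:(Dx^*)_i\ne0\}=\{t_1<\dots<t_s\}$ with $s\ge1$. Put $t_0=0$, $t_{s+1}=p$, $L_j=t_{j+1}-t_j$, $\Delta=\min_jL_j$ and $\kappa=\min_{i\in S}|(Dx^*)_i|$. Let $q_j=\operatorname{sign}(Dx^*)_{t_j}$, with $q_0=q_{s+1}=0$, and define

$$\mathcal L=\sum_{j=0}^s\log(eL_j),\qquad H=\sum_{j:\,q_j\ne q_{j+1}}\frac1{L_j},\qquad\Gamma=\mathcal L+\sqrt{pH}.$$

Only the segments that are local extrema of $x^*$ contribute to $H$. Note that $\log p\le\mathcal L\le(s+1)\log\{ep/(s+1)\}$.

## 2 DENOISING

### 2.1 A Constrained Estimator

**Definition 1** (Dyadic isometry condition, DIC). Let $0<\alpha\le\beta$ and $K\ge1$. The matrix $A$ satisfies the $(\alpha,\beta,K)$-DIC if $\alpha\|v\|\le\|Av\|\le\beta\|v\|$ for all $v\in\mathcal S_K$.

This is the restricted isometry property for the Haar tree model of Baraniuk et al. (2010), except that $\beta/\alpha$ need not be close to one. They use it for algorithms that project onto trees. The estimator (2) makes no reference to a tree.

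For $I\in\mathcal D$ and $\tau>0$, let

$$w_I(x)=|I|^{1/2}\sum_{i:\ i,i+1\in I}|(Dx)_i|,\qquad N_\tau(x)=1+\sum_{I\in\mathcal D}\min\{1,w_I(x)/\tau\}.$$

Up to constants, $N_\tau(x)$ is the number of cells obtained by splitting until every cell has $w_I(x)\le\tau$, as in Birman and Solomyak (1967). For $z\in\mathcal B(V)$, put

$$k(z,V)=\max_{x\in\mathcal B(V)}\big\{N_\sigma(x)-\|x-z\|^2/\sigma^2\big\}\in[1,p].$$

Let $\bar x$ be the Euclidean projection of $x^*$ onto $\mathcal B(V)$, and define

$$b=\|x^*-\bar x\|,\qquad k=k(\bar x,V),\qquad R(V)=b^2+\sigma^2k.$$

The quantity $R(V)$ is deterministic and does not involve $A$.

**Theorem 1.** *Let $x^*\in\mathbb R^p$, $V\ge0$ and $\sigma>0$ be arbitrary. Assume that $A$ satisfies the $(\alpha,\beta,K)$-DIC with $K\ge C_0(k+\log p)$, for a sufficiently large $C_0$, and that*

$$\|A(x^*-\bar x)\|\le\beta b.\tag{4}$$

*(i) For every $t\ge0$, with probability at least $1-e^{-t}$,*

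$$\|\hat x-x^*\|^2\le C\{R(V)+\sigma^2t\}.$$

*(ii) The risk satisfies*

$$cR(V)\le\mathbb E\|\hat x-x^*\|^2\le CR(V).$$

*(iii) Part (i) holds with $R(V)+1$ in place of $R(V)$ if the DIC is replaced by*

$$\|Av\|\ge\alpha\|v\|\ \text{ when }\|Dv\|_1\le2V\|v\|,\qquad\|Av\|\le\beta\|v\|\ \text{ when }\|Dv\|_1\le2\|v\|.\tag{5}$$

Condition (4) concerns a single vector. It is void when $V\ge V^*$, and in Theorem 2 it follows from the DIC. The identity satisfies the DIC at every order. Part (ii) therefore says that, at each $x^*$ and $V$, the regression risk has the same order as the risk with $A=I$.

Condition (5) is implied by the RIC as it is used in the proof of (3). That proof also sets aside the event $\|\hat x-x^*\|\le1$, so it incurs the same additive constant.

**Theorem 2.** *Under Model 1, let $V\ge0$ and*

$$\bar k=\Gamma+\min\Big\{p,\ \big(\sqrt p\,(V-V^*)_+/\sigma\big)^{2/3}\Big\}.$$

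*(i) We have $k\le C\bar k$ and $b^2\le p(V^*-V)_+^2$. If $A$ satisfies the $(\alpha,\beta,K)$-DIC with $K\ge C\bar k$, then the hypotheses of Theorem 1 hold.*

*(ii) If in addition $\kappa\ge2\sigma\max\{1,p^{1/4}\Delta^{-3/4}\}+2(V^*-V)_+$, then*

$$\mathbb E\|\hat x-x^*\|^2\asymp\sigma^2\sum_{j=0}^s\log(eL_j)+\sigma^2\sqrt{pH}+\min\big\{\sigma^2p,\ \sigma^{4/3}p^{1/3}(V-V^*)_+^{2/3}\big\}+\frac{(V^*-V)_+^2}{H}.$$

The four terms are the costs of the segments, of short local extrema, of a loose constraint and of a tight constraint. For smaller jumps, Theorem 1 still gives the order of the risk.

**Corollary 3.** *Under Model 1, let $V\ge V^*$ and $\Lambda=(s+1)\log\{ep/(s+1)\}$. Assume that*

$$L_j\ge\frac{c_0\,p}{(s+1)\log^2\{ep/(s+1)\}}\quad\text{whenever }q_j\ne q_{j+1}.$$

*If $A$ satisfies the $(\alpha,\beta,K)$-DIC with $K\ge C\bar k$, then with probability at least $1-e^{-t}$,*

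$$\|\hat x-x^*\|^2\le C\big\{\sigma^2(\Lambda+t)+\sigma^{4/3}p^{1/3}(V-V^*)^{2/3}\big\}\le C'\Big\{\sigma^2(\Lambda+t)+\frac{p(V-V^*)^2}{\Lambda^2}\Big\}.$$

*Under (5) in place of the DIC, the same bounds hold with an additive constant.*

To compare with (3), take $\sigma\asymp1$ and $t=\log(p\vee n)$. The factor $\log(p\vee n)$ becomes an additive term, the denominator $s+1$ becomes $\Lambda^2$, and the spacing condition is weaker. If $\Delta\ge c_0p/(s+1)$, then $\Gamma\asymp\Lambda$. By Theorem 2(ii), neither $\sigma^2\Lambda$ nor the two-thirds power term can then be improved in the range $V-V^*\le\sigma p$.

Three facts lie behind Theorem 1.

1. The correlation of the noise with $Av$ is controlled by $N_\tau(v)$, uniformly in $v$ and without a logarithmic loss. This uses a weighted union bound over partitions, as in Donoho (1997) and Birgé and Massart (2001).
2. The DIC extends to every $v$ with small $N_\tau(v)$. We use Maurey's sampling argument, which Oliveira (2016) applied to restricted eigenvalues of the lasso. Haar expansions were used for total variation recovery by Needell and Ward (2013), Poon (2015) and Genzel et al. (2022).
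3. The variation of any $x$ can be moved within about $N_\sigma(x)$ nested intervals simultaneously, without increasing its total. This construction (Lemma 12) yields the lower bound.

### 2.2 The Dyadic Isometry Condition

The DIC is implied by a restricted isometry property over all vectors with fewer than $K$ jumps, as assumed by Xu and Fan (2021). It is cheaper to satisfy, because $\mathcal S_K$ is a union of at most $4^K$ subspaces whatever the value of $p$.

**Proposition 4.** *Let $A$ have rows $n^{-1/2}a_i$, where the $a_i$ are independent copies of a centred vector with covariance $\Sigma$ and sub-Gaussian norm at most $U$. Suppose the eigenvalues of $\Sigma$ lie in $[l_1^2,l_2^2]$, with $l_1>0$. If $n\ge C(U/l_1)^4(K+t)$ for an absolute constant $C$, then $A$ satisfies the $(l_1/2,2l_2,K)$-DIC with probability at least $1-e^{-t}$.*

For $V-V^*\lesssim\sigma\Lambda^{3/2}/\sqrt p$, Corollary 3 therefore needs only $n\gtrsim\Lambda$, so $p$ may grow exponentially with $n$.

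Condition (5) is much more demanding. A vector that is constant on $m\le p$ blocks of nearly equal length has $\|Dv\|_1\le m\sqrt{8/p}\,\|v\|$. Hence (5) makes $A$ injective on a subspace of dimension $\min\{p,\lfloor V\sqrt{p/2}\rfloor\}$, and $n$ is at least this large.

At $V=V^*$, the order required in Theorem 2 is sharp for each signal.

**Proposition 5.** *Let $x^*$ be as in Model 1.*

*(i) If $A$ satisfies the $(\alpha,\beta,K)$-DIC with $K\ge C\Gamma$, then $\|A(x-x^*)\|\ge\alpha\|x-x^*\|/2$ for all $x\in\mathcal B(V^*)$.*

*(ii) There are absolute constants $c,C$ with the following property. If $\Gamma\ge C$, then some matrix satisfying the $(1/2,2,c\Gamma)$-DIC has $Ax=Ax^*$ for some $x\in\mathcal B(V^*)\setminus\{x^*\}$.*

With high probability, one well-conditioned sub-Gaussian matrix thus allows exact noiseless recovery of all signals with $\Gamma\le cn$ simultaneously. Since $\Gamma\le\Lambda+\sqrt{(s+1)p/\Delta}$, this improves the sample size $(p/\Delta)\log^2p$ of Genzel et al. (2022).

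### 2.3 Choosing the Tuning Parameter

For a sufficiently large absolute constant $C_\mu$, set $\mu=C_\mu(1+\beta^2)$ and

$$\mathrm{IC}(V)=\|y-A\hat x(V)\|^2+\mu\sigma^2N_\sigma(\hat x(V)).$$

Let $\hat V$ satisfy $\mathrm{IC}(\hat V)\le\inf_{V\ge0}\mathrm{IC}(V)+\sigma^2$. The penalty can be evaluated in $O(p)$ operations.

**Theorem 6.** *Let $x^*\in\mathbb R^p$ and $t\ge0$, and let $A$ satisfy the $(\alpha,\beta,K)$-DIC. Take any $V\ge0$ for which (4) holds and $K\ge C\{R(V)/\sigma^2+\log p+t\}$. With probability at least $1-2e^{-t}$,*

$$\|\hat x(\hat V)-x^*\|^2\le C\{R(V)+\sigma^2t\}.$$

*In particular, under Model 1 with $K\ge C(\Gamma+t)$, the error is at most $C\sigma^2(\Gamma+t)$.*

By Theorem 1(ii), this matches the actual risk of the best such $V$, up to a constant. No knowledge of $V^*$ or $s$ is used.

### 2.4 A Penalised Estimator

**Proposition 7.** *Under Model 1, let $\lambda>0$ and $t\ge0$, and let $\tilde x$ minimise $\|y-Ax\|^2+\lambda\|Dx\|_1$. Put*

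$$\rho^2=\sigma^2(\mathcal L+t)+\lambda^2H+\sigma^4p/\lambda^2.$$

*If $A$ satisfies the $(\alpha,\beta,K)$-DIC with $K\ge C\rho^2/\sigma^2$, then $\|\tilde x-x^*\|^2\le C\rho^2$ with probability at least $1-e^{-t}$.*

The choice $\lambda=\sigma(p/H)^{1/4}$ gives the rate $\sigma^2(\Gamma+t)$. The penalised result of Wang et al. (2022) needs an additional lasso penalty, and its bound grows with the number of non-zero coefficients. Here $x^*$ may be dense.

## 3 CHANGE POINT LOCALISATION

The improved error bound carries over to the mean filter of Lin et al. (2017). For an integer $m\ge1$ and $m\le i\le p-m$, let

$$F_i(x)=\frac1m\sum_{j=i+1}^{i+m}x_j-\frac1m\sum_{j=i-m+1}^{i}x_j,\qquad\hat S=\{i:|F_i(\hat x(\hat V))|\ge\kappa/2\}.$$

**Corollary 8.** *Under Model 1, let $A$ satisfy the $(\alpha,\beta,K)$-DIC with $K\ge C(\Gamma+t)$, and let $C\sigma^2(\Gamma+t)/\kappa^2\le m\le\Delta$. With probability at least $1-2e^{-t}$, the Hausdorff distance between $\hat S$ and $S$ is at most $m$.*

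This removes both the factor $\log(p\vee n)$ and the term in $V-V^*$ from the localisation bound of Wang et al. (2022).

## 4 CONCLUSIONS

Under the DIC, the constrained fused lasso has risk of order $R(V)$, and an information criterion attains the best value of this rate. For piecewise-constant coefficients, the single quantity $\Gamma$ governs both the risk at $V=V^*$ and the order of isometry required.

We have not tracked the best dependence on $\alpha$ and $\beta$. The noise is Gaussian throughout, the criterion uses $\sigma$, and for the penalised estimator we prove only an upper bound.

## References

Baraniuk, R., Cevher, V., Duarte, M. and Hegde, C. (2010). Model-based compressive sensing. *IEEE Trans. Inf. Theory*.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*

Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.

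Cai, J.-F. and Xu, W. (2015). Guarantees of total variation minimization for signal recovery. *Inf. Inference*.

Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli*.

Donoho, D. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.*

Genzel, M., März, M. and Seidel, R. (2022). Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. *Inf. Inference*.

Genzel, M. and Stollenwerk, A. (2023). A unified approach to uniform signal recovery from nonlinear observations. *Found. Comput. Math.*

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.*

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. *NeurIPS*.

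Needell, D. and Ward, R. (2013). Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sci.*

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*. Extended version: arXiv:1312.2903.

Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.*

Oymak, S., Thrampoulidis, C. and Hassibi, B. (2013). Simple bounds for noisy linear inverse problems with exact side information. arXiv preprint.

Poon, C. (2015). On the role of total variation in compressed sensing. *SIAM J. Imaging Sci.*

Rudin, L., Osher, S. and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D*.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. B*.

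Tran, H., Wei, S. and Donnat, C. (2022). The generalized elastic net for least squares regression with network-aligned signal and correlated design. arXiv:2211.00292.

van de Geer, S. (2020). Logistic regression with total variation regularization. arXiv preprint.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, F., Madrid Padilla, O. H., Yu, Y. and Rinaldo, A. (2022). Denoising and change point localisation in piecewise-constant high-dimensional regression coefficients. *AISTATS*. arXiv:2110.14298.

Xu, S. and Fan, Z. (2021). Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements. *J. R. Stat. Soc. B*.

Xu, S., Fan, Z. and Negahban, S. (2020). Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. *COLT*.

## A ADDITIONAL NOTATION

An *edge* of an interval $I$ is an index $i$ with $i,i+1\in I$. For $0\le i\le p$, let $\chi_i=\mathbf 1_{\{i+1,\dots,p\}}$. Then $D\chi_i$ is the $i$th coordinate vector for $0<i<p$, and $D\chi_0=D\chi_p=0$.

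A child in $\mathcal D$ has at most $2/3$ of the length of its parent. So for any point $i$ and any $a>0$, the dyadic intervals containing $i$ satisfy

$$\sum_{I\ni i,\,|I|\ge a}|I|^{-1}\le\frac3a,\qquad\sum_{I\ni i,\,|I|\ge a}|I|^{-1/2}\le\frac6{\sqrt a},\qquad\sum_{I\ni i,\,|I|\le a}|I|^{1/2}\le6\sqrt a.\tag{6}$$

By the Catalan bound, at most $4^{m-1}$ dyadic partitions have $m$ cells.

Let $\mathcal D_d(I)$ be the set of non-singleton intervals $d\ge0$ generations below $I$. Their lengths are $\lfloor2^{-d}|I|\rfloor$ or $\lceil2^{-d}|I|\rceil$, and are at least two, so they are at most $2^{1-d}|I|$. Hence

$$\sum_{J\in\mathcal D_d(I)}w_J(v)\le2^{(1-d)/2}w_I(v).\tag{7}$$

For $J$ with children $J_1,J_2$, define the Haar vector

$$h_J=\sqrt{|J_1||J_2|/|J|}\,\big(\mathbf 1_{J_1}/|J_1|-\mathbf 1_{J_2}/|J_2|\big).$$

These vectors are orthonormal, and $c_J=\langle v,h_J\rangle$ satisfies $|c_J|\le w_J(v)/2$.

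For a dyadic partition $\pi$, let $P_\pi$ average over its cells, and let $\mathcal C_\tau(\pi)=\{v:w_I(v)\le\tau\text{ for all }I\in\pi\}$. For $v\in\mathcal C_\tau(\pi)$, (7) gives

$$v=P_\pi v+\sum_{I\in\pi}\sum_{d\ge0}\sum_{J\in\mathcal D_d(I)}c_Jh_J,\qquad\sum_{J\in\mathcal D_d(I)}|c_J|\le2^{-d/2}\tau.\tag{8}$$

Call $I$ *heavy* for $(v,\tau)$ if $w_I(v)>\tau$. Ancestors of heavy intervals are heavy. Splitting exactly the heavy intervals gives a partition $\pi_\tau(v)$ with $v\in\mathcal C_\tau(\pi_\tau(v))$. Its size is one plus the number of heavy intervals.

If the DIC holds with $K\ge\log_2p+2$, then $\mathbf 1_I\in\mathcal S_K$ for every $I\in\mathcal D$, so

$$\alpha|I|^{1/2}\le\|A\mathbf 1_I\|\le\beta|I|^{1/2}\quad\text{for all }I\in\mathcal D.\tag{9}$$

The upper bound in (9) implies $\|Ah_J\|\le\sqrt2\beta$. All constants in Lemmas 9 to 13 are absolute.

## B PROOFS OF THE RESULTS IN SECTION 2

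### B.1 Proof of Theorem 1

**Lemma 9.**

*(a) We have $N_\tau(u\pm v)\le N_\tau(u)+N_\tau(v)$, $N_\tau(\theta v)=N_{\tau/\theta}(v)$ for $\theta>0$, and $N_{2\tau}\le N_\tau\le2N_{2\tau}$.*

*(b) We have $|\pi_\tau(v)|\le N_\tau(v)$, and $N_{\eta\tau}(v)\le C\eta^{-2/3}|\pi_\tau(v)|$ for $0<\eta\le1$.*

*(c) We have $N_\sigma(\bar x)\le k$. For $x\in\mathcal B(V)$ and $\tau\ge\sigma$,*

$$N_\tau(x-\bar x)\le2k+\frac{\|x-\bar x\|^2}{\tau^2},\qquad N_\sigma(x)\le5k+\frac{\|x-\bar x\|^2}{2\sigma^2}.$$

*Proof.* Part (a) and the first claim of (b) follow from the definitions. With $\pi=\pi_\tau(v)$, (7) gives

$$N_{\eta\tau}(v)\le|\pi|+|\pi|\sum_{d\ge0}\min\{2^d,\ 2^{(1-d)/2}/\eta\}.$$

Splitting the sum at $2^d=\eta^{-2/3}$ proves (b).

For (c), taking $x=\bar x$ in the definition of $k$ gives $N_\sigma(\bar x)\le k$. The point $x'=\bar x+(\sigma/\tau)(x-\bar x)$ lies in $\mathcal B(V)$, so

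$$N_\tau(x-\bar x)=N_\sigma(x'-\bar x)\le N_\sigma(x')+N_\sigma(\bar x)\le2k+\|x'-\bar x\|^2/\sigma^2.$$

This is the first inequality. The second follows from it and $N_\sigma(x)\le k+2N_{2\sigma}(x-\bar x)$. ∎

**Lemma 10.** *Assume the upper bound in (9), and fix $\tau>0$. There is a random variable $\zeta\ge0$, with $\mathbb P(\zeta>a)\le e^{-a^2/2}$ for $a\ge0$, such that for all $v\in\mathbb R^p$,*

$$\langle\epsilon,Av\rangle\le\sigma\big\{C\sqrt{N_\tau(v)}+\zeta\big\}\big\{\|Av\|+\beta\tau\sqrt{N_\tau(v)}\big\}.\tag{10}$$

*In particular, for $\tau=\sigma$,*

$$2\langle\epsilon,Av\rangle\le\tfrac14\|Av\|^2+C_1(1+\beta^2)\sigma^2\{N_\sigma(v)+\zeta^2\}.\tag{11}$$

*Proof.* Let $g=\epsilon/\sigma$. Fix a dyadic partition $\pi$ with $m$ cells, and let $Q$ be the orthogonal projection onto the range of $AP_\pi$. By (8), every $v\in\mathcal C_\tau(\pi)$ satisfies

$$\langle g,Av\rangle\le\|Qg\|\|Av\|+\tau\sum_{I\in\pi}\sum_{d\ge0}2^{-d/2}\max_{J\in\mathcal D_d(I)}|\langle g,(I_n-Q)Ah_J\rangle|,$$

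where an empty maximum is zero. Each maximum involves at most $2^d$ centred Gaussian variables of variance at most $2\beta^2$, so its mean is at most $C\beta\sqrt{d+1}$. Also $\mathbb E\|Qg\|\le\sqrt m$. Therefore

$$Z_\pi=\sup_{v\in\mathcal C_\tau(\pi)}\frac{\langle g,Av\rangle}{\|Av\|+\beta\tau\sqrt m}$$

has mean at most $C'\sqrt m$. It is a 1-Lipschitz function of $g$, so Gaussian concentration gives

$$\mathbb P\{Z_\pi>(C'+3)\sqrt m+a\}\le e^{-9m/2-a^2/2}.$$

Put $\zeta=\max_\pi\{Z_\pi-(C'+3)|\pi|^{1/2}\}_+$. The tail bound follows from $\sum_{m\ge1}4^{m-1}e^{-9m/2}\le1$. Taking $\pi=\pi_\tau(v)$ and using Lemma 9(b) gives (10). Young's inequality then gives (11). ∎

**Lemma 11.** *Assume the $(\alpha,\beta,K)$-DIC with $K\ge\log_2p+2$. If $N_\tau(v)\le K/2$, then*

$$\alpha\|v\|-\frac{C\beta\tau N_\tau(v)}{\sqrt K}\le\|Av\|\le\beta\|v\|+\frac{C\beta\tau N_\tau(v)}{\sqrt K}.$$

*Proof.* Use (8) with $\pi=\pi_\tau(v)$, keeping only the terms with $c_J\ne0$. Let $d_J$ be the depth of $J$ below its cell of $\pi$. Then

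$$M:=\sum_J(1+d_J)|c_J|\le C\tau N_\tau(v).$$

If $M=0$, then $v\in\mathcal S_K$ and we are done. Otherwise put $\eta=8M/K$. Let $B_J$ be independent Bernoulli variables with means $\vartheta_J=\min\{1,|c_J|/\eta\}$, and set

$$u=P_\pi v+\sum_JB_J\vartheta_J^{-1}c_Jh_J.$$

The vector $u$ is constant on the cells of a refinement of $\pi$ obtained by at most $\sum_JB_J(1+d_J)$ splits. This number has mean at most $M/\eta=K/8$. By independence,

$$\mathbb E\|u-v\|^2=\sum_Jc_J^2(\vartheta_J^{-1}-1)\le\eta M,\qquad\mathbb E\|A(u-v)\|^2\le2\beta^2\eta M.$$

By Markov's inequality, with positive probability all three quantities are at most four times these bounds. For such an outcome, $u\in\mathcal S_K$, $\|u-v\|\le6M/\sqrt K$ and $\|A(u-v)\|\le8\beta M/\sqrt K$. Apply the DIC to $u$ and use the triangle inequality. ∎

**Lemma 12.** *Assume the lower bound in (9). For each $x\in\mathbb R^p$ there is a finite set $\mathcal U$ such that every $u\in\mathcal U$ satisfies $\|D(x+u)\|_1\le\|Dx\|_1$ and $\|u\|\le2\sigma\sqrt{N_\sigma(x)}$, and*

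$$\mathbb E\max_{u\in\mathcal U}\langle\epsilon,Au\rangle\ge c\alpha\sigma^2N_\sigma(x).$$

*Proof.* Let $\pi=\pi_\sigma(x)$, and let $I=\{i_0,\dots,i_1\}$ be heavy for $(x,\sigma)$. Choose a set $E_I$ of edges of $I$ on which $Dx$ has constant sign and which carries at least half of the variation of $x$ in $I$. Put

$$\phi_I=\frac{\sigma}{12|I|^{1/2}\sum_{i\in E_I}|(Dx)_i|}\le\frac{\sigma}{6w_I(x)}.$$

We move the fraction $\phi_I$ of these jumps either to the left end or to the right end of $I$:

$$u_I^0=\phi_I\sum_{i\in E_I}(Dx)_i(\chi_{i_0-1}-\chi_i),\qquad u_I^1=\phi_I\sum_{i\in E_I}(Dx)_i(\chi_{i_1}-\chi_i).$$

Both vectors are supported on $I$, with entries at most $\sigma|I|^{-1/2}/12$ in absolute value. Their difference is $\pm\sigma|I|^{-1/2}\mathbf 1_I/12$.

Add the pair $\{0,\sigma p^{-1/2}\mathbf 1_{[p]}\}$, so that there are $|\pi|$ pairs. Let $\mathcal U$ consist of all sums containing one vector from each pair.

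*Total variation.* The heavy intervals having a given edge $i$ are nested. Along this chain, $w_I(x)$ exceeds $\sigma$ and grows by a factor of at least $\sqrt{3/2}$ at each step. So

$$\Phi_i:=\sum_{I:\,i\in E_I}\phi_I\le\frac16\sum_{d\ge0}(2/3)^{d/2}<1.$$

For every $u\in\mathcal U$, it follows that

$$\|D(x+u)\|_1\le\sum_i(1-\Phi_i)|(Dx)_i|+\sum_i\Phi_i|(Dx)_i|=\|Dx\|_1.$$

*Norm.* The heavy intervals meeting a cell $J\in\pi$ are ancestors of $J$. By (6), they contribute at most $\sigma|J|^{-1/2}$ to each entry of $u$ in $J$. Hence $\|u\|\le\sigma|\pi|^{1/2}+\sigma\le2\sigma\sqrt{N_\sigma(x)}$.

*Expectation.* The maximum over $\mathcal U$ is the sum of the maxima over the pairs. A pair $\{u^0,u^1\}$ contributes

$$\frac{\sigma\|A(u^0-u^1)\|}{\sqrt{2\pi}}\ge c\alpha\sigma^2$$

to the expectation. Finally, $|\pi|\ge cN_\sigma(x)$ by Lemma 9(b). ∎

*Proof of Theorem 1.* Put $\nu=A(x^*-\bar x)$, so that $\|\nu\|\le\beta b$. The vector $\hat v=\hat x-\bar x$ minimises the convex function

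$$\Psi(v)=\|Av\|^2-2\langle\epsilon+\nu,Av\rangle$$

over the convex set $\mathcal B(V)-\bar x$, which contains $0$.

Let $v$ be in this set, let $r\ge\max\{\|v\|,\sigma\sqrt k\}$, and put $\tau=r/\sqrt k$. Lemma 9(c) gives $N_\tau(v)\le3k$. For $C_0\ge6$, Lemma 11 then gives

$$\alpha\|v\|-\delta r\le\|Av\|\le\beta\|v\|+\delta r,\qquad\delta=C\beta C_0^{-1/2}.\tag{12}$$

Take $C_0$ large enough that $\delta\le\alpha/2$. The remaining constants in this proof do not depend on $C_0$.

**Step 1: upper bounds.** Let $\rho^2=R(V)+\sigma^2t$ and $r=M\rho$ with $M\ge1$. Apply Lemma 10 with $\tau=r/\sqrt k$. We work on the event $\zeta^2\le2t$, which has probability at least $1-e^{-t}$.

Suppose $\|\hat v\|>r$, and put $v=r\hat v/\|\hat v\|$. By convexity, $v\in\mathcal B(V)-\bar x$ and $\Psi(v)\le0$. So (10) gives

$$\|Av\|^2\le2\sigma\big(C\sqrt{3k}+\sqrt{2t}\big)\big(\|Av\|+\sqrt3\beta r\big)+2\beta b\|Av\|.$$

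By (12), $\|Av\|\ge\alpha r/2$. Dividing by $\|Av\|$ gives $r\le C'\rho$, with $C'$ independent of $M$. This is a contradiction when $M>C'$. Hence $\|\hat x-x^*\|\le M\rho+b$, which proves (i). Integrating over $t$ gives the upper bound in (ii).

For (iii), take $r=\max\{1,M\rho\}$. Then $\|Dv\|_1\le2V\le2V\|v\|$, so (5) gives $\|Av\|\ge\alpha r$ without using (12). Since $\|D\mathbf 1_I\|_1\le2\|\mathbf 1_I\|$, condition (5) also gives the upper bound in (9), which is all that Lemma 10 needs. The rest of the argument is unchanged.

**Step 2: the fit correlates with the noise.** Let $x$ attain the maximum defining $k$. Then $N_\sigma(x)=k+\|x-\bar x\|^2/\sigma^2$. By Lemma 9(c),

$$\|x-\bar x\|^2\le8\sigma^2k,\qquad k\le N_\sigma(x)\le9k.$$

Let $u$ be the random maximiser in Lemma 12, and put $v=x+u-\bar x\in\mathcal B(V)-\bar x$. Then $\|v\|\le9\sigma\sqrt k$, so $\|Av\|^2\le C\sigma^2k$ by (12). Since $x-\bar x$ is deterministic, $\mathbb E\langle\epsilon,Av\rangle\ge c\sigma^2k$.

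For $0<\theta\le1$, optimality of $\hat v$ gives

$$2\langle\epsilon,A\hat v\rangle+\|\nu\|^2\ge-\Psi(\hat v)\ge-\Psi(\theta v)\ge2\theta\langle\epsilon,Av\rangle-2\theta^2\|Av\|^2-\|\nu\|^2.$$

Taking expectations, with $\theta$ a small constant, we obtain

$$\mathbb E\langle\epsilon,A\hat v\rangle+\beta^2b^2\ge c_1\sigma^2k.\tag{13}$$

**Step 3: a small error cannot produce this correlation.** Suppose that $\mathbb E\|\hat x-x^*\|^2\le\gamma^2\sigma^2k$ with $\gamma\le1$. Since $\bar x$ is the projection of $x^*$, we have $\|\hat x-x^*\|^2\ge b^2+\|\hat v\|^2$. Hence $b^2+\mathbb E\|\hat v\|^2\le\gamma^2\sigma^2k$.

For $0<\eta\le1$, Lemma 9(b), Lemma 9(c) and (12) give

$$\mathbb EN_{\eta\sigma}(\hat v)\le C\eta^{-2/3}k,\qquad(\mathbb E\|A\hat v\|^2)^{1/2}\le(\beta\gamma+2\delta)\sigma\sqrt k.$$

Apply (10) with $\tau=\eta\sigma$, the Cauchy–Schwarz inequality and $\mathbb E\zeta^2\le2$. This yields

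$$\mathbb E\langle\epsilon,A\hat v\rangle\le C\sigma^2k\{\eta^{-1/3}(\gamma+\delta)+\eta^{1/3}\}.$$

Together with (13), we get

$$c_1\le C\{\eta^{-1/3}(\gamma+\delta)+\eta^{1/3}+\gamma^2\}.$$

This fails if we first choose $\eta$ small, and then $\gamma$ small and $C_0$ large. For these choices the risk exceeds $\gamma^2\sigma^2k$. It is also at least $b^2$, which completes the proof of (ii). ∎

### B.2 Proofs of Theorem 2 and Corollary 3

Say that $z$ is *aligned* with $x^*$ if every non-zero entry of $Dz$ has its index in $S$ and has the same sign as the corresponding entry of $Dx^*$. The proof of the next lemma uses the interpolating vectors and square-root weights of Ortelli and van de Geer (2021).

**Lemma 13.** *Under Model 1, every vector whose jumps lie in $S$ belongs to $\mathcal S_{13\mathcal L}$. If $z$ is aligned with $x^*$, then for all $x\in\mathbb R^p$ and $\ell>0$,*

$$E(x):=\|Dx\|_1-\|Dz\|_1+2\sqrt H\|x-z\|\ge0,$$

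$$N_\sigma(x)\le C\Big\{\mathcal L+\frac p\ell+\frac{\sqrt\ell\,E(x)}\sigma+\big(\sqrt{\ell H}+\sqrt{\mathcal L}\big)\frac{\|x-z\|}\sigma\Big\}.$$

*Proof.* For $0\le i\le p$, let $d_i$ be the distance from $i$ to $S\cup\{0,p\}$, and put $\omega_i=\min\{\ell,d_i\}^{1/2}$. Call $I\in\mathcal D$ *long* if $|I|>\ell$, and *close* if it has an edge $i$ with $d_i<|I|$.

We count intervals by giving each point of $I$ the weight $1/|I|$. By (6), at most $3p/\ell$ intervals are long. Every point $i$ of a close interval has $1+d_i\le2|I|$, so the number of close intervals is at most

$$\sum_{i=1}^p\frac6{1+d_i}\le12\mathcal L.$$

Intervals with an edge in $S$ are close, and splitting all of them proves the first claim.

If $I$ is neither long nor close, then $|I|\le\omega_i^2$ for all its edges $i$. So (6) gives

$$N_\sigma(x)\le1+12\mathcal L+\frac{3p}\ell+\frac6\sigma\sum_i\omega_i|(Dx)_i|.\tag{14}$$

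Let $\xi_0,\dots,\xi_p$ interpolate the values $\xi_{t_j}=q_j$ linearly. For a sequence $a_0,\dots,a_p$ with $a_0=a_p=0$, write $(\partial a)_i=a_i-a_{i-1}$. Summation by parts gives $\sum_ia_i(Dv)_i=-\langle\partial a,v\rangle$. We have $\|\partial\xi\|^2\le4H$. Since $(\sqrt m-\sqrt{m-1})^2\le1/m$, we also have $\|\partial\omega\|^2\le2\mathcal L$. Therefore

$$\|\partial(\omega\xi)\|\le2\sqrt{\ell H}+\sqrt{2\mathcal L}.$$

Put $v=x-z$ and $g_i=|(Dx)_i|-\xi_i(Dx)_i\ge0$. Alignment gives $\sum_i\xi_i(Dz)_i=\|Dz\|_1$, so

$$0\le\sum_ig_i=\|Dx\|_1-\|Dz\|_1+\langle\partial\xi,v\rangle\le E(x).$$

Since $\omega_i(Dz)_i=0$ for all $i$,

$$\sum_i\omega_i|(Dx)_i|=\sum_i\omega_ig_i-\langle\partial(\omega\xi),v\rangle\le\sqrt\ell\,E(x)+\big(2\sqrt{\ell H}+\sqrt{2\mathcal L}\big)\|v\|.$$

Substituting this into (14) finishes the proof. ∎

*Proof of Theorem 2.* **Part (i).** We first show that $\bar x$ is aligned with $x^*$. Suppose $(D\bar x)_i>0\ge(Dx^*)_i$. Raise $\bar x_i$ and lower $\bar x_{i+1}$ by the same small amount. The total variation does not increase and the distance to $x^*$ decreases, which is impossible. The opposite sign is handled symmetrically.

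Also $\|D\bar x\|_1=\min\{V,V^*\}$. Apply Lemma 13 with $z=\bar x$ in the definition of $k$, and maximise over $\|x-\bar x\|$. This gives

$$k\le C\big\{\mathcal L+p/\ell+\ell H+\sqrt\ell\,(V-V^*)_+/\sigma\big\}.$$

Take $\ell=\min\{\sqrt{p/H},\,(p\sigma/(V-V^*)_+)^{2/3}\}$, with $1/0=\infty$. Together with $k\le p$, this gives $k\le C\bar k$.

By Lemma 13, $x^*-\bar x\in\mathcal S_{13\mathcal L}$, so the DIC implies (4). Since $\log p\le\mathcal L$, all hypotheses of Theorem 1 hold.

If $V<V^*$, the vector with entries $x_1^*+(V/V^*)(x_i^*-x_1^*)$ lies in $\mathcal B(V)$. Each entry differs from that of $x^*$ by at most $V^*-V$, which gives the bound on $b$.

**Part (ii).** By Theorem 1 and part (i), it suffices to show that $b^2\asymp(V^*-V)_+^2/H$ and $R(V)\ge c\sigma^2\bar k$.

*The bias.* Let $f$ equal $\operatorname{sign}(q_j-q_{j+1})/L_j$ on the segment $\{t_j+1,\dots,t_{j+1}\}$. Then

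$$\|f\|^2=H,\qquad\|f\|_\infty\le\min\{H,1/\Delta\},\qquad\sum_i\xi_i(Df)_i\ge H.$$

Suppose that $z$ is aligned with $x^*$ and that $|(Dz)_i|\ge2a\|f\|_\infty$ for all $i\in S$, where $a\ge0$. Then $z-af$ is also aligned, so

$$\|D(z-af)\|_1\le\|Dz\|_1-aH.\tag{15}$$

From now on let $z=x^*-(V^*-V)_+f/H$. This vector is aligned with $x^*$, and $\|Dz\|_1\le\min\{V,V^*\}$ by (15). By the assumption on $\kappa$,

$$|(Dz)_i|\ge2\sigma\max\{1,p^{1/4}\Delta^{-3/4}\}\quad\text{for all }i\in S.\tag{16}$$

Since $z\in\mathcal B(V)$, we have $b\le\|z-x^*\|=(V^*-V)_+/\sqrt H$. The inequality $E\ge0$ of Lemma 13, applied to the pair $(x^*,\bar x)$, gives $(V^*-V)_+\le2\sqrt H\,b$. This proves the claim about $b$, and shows that $\|z-\bar x\|\le3b$.

By Lemma 9(c), every $x\in\mathcal B(V)$ has $N_\sigma(x)\le5k+(\|x-z\|^2+9b^2)/\sigma^2$. Hence $k':=k(z,V)\le9R(V)/\sigma^2$. It remains to bound $k'$ from below by each term of $\bar k$.

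*The terms $\sqrt{pH}$ and $(V-V^*)_+$.* Suppose that $\|Dx\|_1\le V-ph$ with $0<h\le\sigma/2$. Let $u_i=(-1)^ih/2$, so that $x\pm u\in\mathcal B(V)$. Each cell $I$ of $\pi_\sigma(u)$ has $(|I|-1)^{3/2}h\le\sigma$, and hence $|I|\le2(\sigma/h)^{2/3}$. By Lemma 9,

$$N_\sigma(x+u)+N_\sigma(x-u)\ge N_\sigma(2u)\ge\frac p2\Big(\frac h\sigma\Big)^{2/3}.$$

Averaging over the two signs in the definition of $k'$ gives

$$k'\ge\frac p4\Big(\frac h\sigma\Big)^{2/3}-\frac{ph^2}{4\sigma^2}-\frac{\|x-z\|^2}{\sigma^2}\ge\frac p8\Big(\frac h\sigma\Big)^{2/3}-\frac{\|x-z\|^2}{\sigma^2}.\tag{17}$$

If $V>V^*$, take $x=z$ and $h=\min\{(V-V^*)/p,\sigma/2\}$. Then (17) gives $k'\ge c(\bar k-\Gamma)$.

Next take $x=z-af$ with $a=\sigma(p/H)^{1/4}/8$, and $h=aH/p$. Since $H\le p$, we have $h\le\sigma/2$. Since $\|f\|_\infty\le H^{1/4}\Delta^{-3/4}$, (16) allows us to use (15). So (17) gives

$$k'\ge\big(\tfrac1{32}-\tfrac1{64}\big)\sqrt{pH}.$$

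*The term $\mathcal L$.* Each $i\in S$ is the splitting edge of a different dyadic interval. So (16) gives $k'\ge N_\sigma(z)\ge s+1$.

To obtain the logarithms we spread each jump over all scales. Put $\ell_d=2^{-d}p$. For the segment $\{t_j+1,\dots,t_{j+1}\}$, let $j'=\max\{j,1\}$, so that $t_{j'}$ is an adjacent change point. Consider all pairs $(j,d)$ with $2\le\ell_d\le L_j/4$. There are at least $\sum_j(\log_2L_j-4)\ge\mathcal L-5(s+1)$ of them.

For such a pair, generation $d$ of $\mathcal D$ partitions $[p]$ into intervals of length $\lfloor\ell_d\rfloor$ or $\lceil\ell_d\rceil$. One of them, $I_{jd}$, lies among the $3\ell_d$ points of the segment nearest to that change point. Choose an edge $i_{jd}$ of $I_{jd}$, and set

$$u=\theta\sigma\sum_{(j,d)}q_{j'}\,\ell_d^{-1/2}\big(\chi_{i_{jd}}-\chi_{t_{j'}}\big),\qquad\theta=\frac1{144}.$$

The amount removed from any jump of $z$ is at most $2\theta\sigma\sum_{\ell_d\ge2}\ell_d^{-1/2}\le\sigma$. Hence $\|D(z+u)\|_1=\|Dz\|_1\le V$.

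The new jumps inside one segment share a sign, so $w_{I_{jd}}(z+u)\ge\theta\sigma/2$. The intervals $I_{jd}$ are distinct. At the $m$th point of a segment, counted from the chosen change point, $|u|$ is at most

$$\theta\sigma\sum_{d:\,3\ell_d\ge m}\ell_d^{-1/2}\le\frac{6\theta\sigma}{\sqrt m}.$$

Thus $\|u\|^2\le36\theta^2\sigma^2\mathcal L$, and

$$k'\ge\frac\theta2\{\mathcal L-5(s+1)\}-36\theta^2\mathcal L=\frac\theta4\mathcal L-\frac{5\theta}2(s+1).$$

Combined with $k'\ge s+1$, this gives $k'\ge c\mathcal L$. ∎

*Proof of Corollary 3.* The spacing condition gives $pH\le\Lambda^2/c_0$, so $\Gamma\le C\Lambda$. The first bound follows from Theorem 2(i) and Theorem 1(i), or Theorem 1(iii) under (5). For the second, write

$$\sigma^{4/3}p^{1/3}(V-V^*)^{2/3}=(\sigma^2\Lambda)^{2/3}\{p(V-V^*)^2/\Lambda^2\}^{1/3}$$

and apply Young's inequality. ∎

### B.3 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* We use Theorem 4.6.1 of Vershynin (2018). If an $n\times m$ matrix has independent, centred, isotropic rows with sub-Gaussian norm at most $U'$, then with probability at least $1-2e^{-a^2}$ all its singular values lie within $CU'^2(\sqrt m+a)$ of $\sqrt n$.

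For each of the at most $4^K$ subspaces forming $\mathcal S_K$, choose a basis matrix $W$ with $W^\top\Sigma W=I$. The vectors $W^\top a_i$ are isotropic, have dimension at most $K$, and have sub-Gaussian norm at most $U/l_1$. Take $a^2=t+K\log4+\log2$ and apply a union bound. With probability at least $1-e^{-t}$, every $v\in\mathcal S_K$ satisfies $\frac12\|\Sigma^{1/2}v\|\le\|Av\|\le2\|\Sigma^{1/2}v\|$. ∎

*Proof of Proposition 5.* (i) At $V=V^*$, Theorem 2(i) gives $k\le C\Gamma$ for every $\sigma>0$. Given $v=x-x^*\ne0$, choose $\sigma$ so small that $\sigma\sqrt k\le\|v\|$. Then apply the deterministic inequality (12) with $r=\|v\|$.

(ii) Let $T$ be the polyhedral cone generated by $\mathcal B(V^*)-x^*$. For a standard Gaussian vector $g$, let $Z=\max\{\langle g,v\rangle:v\in T,\ \|v\|=1\}$. Since $T$ contains the constant vectors, $Z\ge0$.

For $A=I$, $V=V^*$ and $\epsilon=\sigma g$, the inequality $\Psi(\hat v)\le0$ gives $\|\hat x-x^*\|\le2\sigma Z$. So Theorem 2(ii), with $\sigma$ small, gives $\mathbb EZ^2\ge c\Gamma$. Since $\operatorname{Var}Z\le1$, we get $w:=\mathbb EZ\ge c\sqrt\Gamma$ when $\Gamma$ is large.

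Let $n=\lfloor w^2/4\rfloor$, and let $G$ be an $n\times p$ standard Gaussian matrix. Gordon's (1985) min–max inequality gives

$$\mathbb E\min_{\|a\|=1}\ \max_{v\in T,\,\|v\|=1}\langle a,Gv\rangle\ge w-\sqrt n\ge w/2.$$

This min–max is 1-Lipschitz in $G$, so it is positive with probability at least $1-e^{-w^2/8}$. On that event the convex cone $GT$ lies in no half-space, and so equals $\mathbb R^n$.

Choose $v\in T$ with $Gv=Gx^*$. We have $-x^*\in T$, while $x^*\notin T$ because $V^*>0$. So $v-x^*$ is a non-zero element of $T\cap\ker G$. For small $\theta>0$, the vector $x=x^*+\theta(v-x^*)$ lies in $\mathcal B(V^*)$ and satisfies $Gx=Gx^*$.

By Proposition 4, $A=G/\sqrt n$ satisfies the $(1/2,2,cn)$-DIC with probability at least $1/2$. For large $\Gamma$ the two events intersect. ∎

### B.4 Proofs of Theorem 6 and Proposition 7

*Proof of Theorem 6.* Keep the notation of Section B.1 for the given $V$, and put $\rho^2=R(V)+\sigma^2t$. With probability at least $1-2e^{-t}$, we have $\|\hat x(V)-\bar x\|\le C\rho$, and (11) holds with $\zeta^2\le2t$. On this event, the definition of $k$ gives $\sigma^2N_\sigma(\hat x(V))\le C\rho^2$. Hence

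$$\mathrm{IC}(\hat V)\le\mathrm{IC}(V)+\sigma^2\le\|y-A\bar x\|^2+C\rho^2.$$

Let $v=\hat x(\hat V)-\bar x$. Since $N_\sigma(v)\le N_\sigma(\hat x(\hat V))+k$, we obtain $\Psi(v)+\mu\sigma^2N_\sigma(v)\le C\rho^2$. On the other hand, (4) and (11) give

$$\Psi(v)\ge\tfrac12\|Av\|^2-C_1(1+\beta^2)\sigma^2N_\sigma(v)-C\rho^2.$$

For $C_\mu\ge2C_1$, it follows that $\|Av\|^2+\sigma^2N_\sigma(v)\le C\rho^2$. The assumption on $K$ then ensures $N_\sigma(v)\le K/2$, and Lemma 11 gives

$$\alpha\|v\|\le\|Av\|+C\beta\sigma\sqrt{N_\sigma(v)}\le C\rho.$$

Since $b\le\rho$, the first claim follows. For the second, take $V=V^*$ and use Theorem 2(i). ∎

*Proof of Proposition 7.* Work on the event that (11) holds with $\zeta^2\le2t$. Suppose $\|\tilde x-x^*\|>M\rho$ with $M\ge1$. Let $x=x^*+v$ be the point between $x^*$ and $\tilde x$ with $\|v\|=M\rho$. By convexity, the objective at $x$ is at most that at $x^*$. With $E(x)$ from Lemma 13 for $z=x^*$, this reads

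$$\|Av\|^2+\lambda E(x)\le2\langle\epsilon,Av\rangle+2\lambda\sqrt H\,M\rho.\tag{18}$$

Apply Lemma 13 to both $x$ and $x^*$, with $\sqrt\ell=\theta\lambda/\sigma$ and $0<\theta\le1$. By Lemma 9(a),

$$\sigma^2N_\sigma(v)\le C\theta\lambda E(x)+C\theta^{-2}M\rho^2.$$

Insert this bound and (11) into (18). Fix $\theta$, depending only on $\beta$, so small that the resulting coefficient of $\lambda E(x)$ on the right is at most $1/2$. We obtain

$$\|Av\|^2+\lambda E(x)+\sigma^2N_\sigma(v)\le C'M\rho^2,$$

with $C'\ge2$ independent of $M$. If $K\ge2C'M\rho^2/\sigma^2$, Lemma 11 gives $\alpha M\rho\le C\sqrt M\rho$. This is a contradiction when $M$ is a sufficiently large constant. ∎

## C PROOF OF THE RESULT IN SECTION 3

*Proof of Corollary 8.* On the event of Theorem 6, the Cauchy–Schwarz inequality and the lower bound on $m$ give, for every $i$,

$$|F_i(\hat x(\hat V))-F_i(x^*)|\le\sqrt{2/m}\,\|\hat x(\hat V)-x^*\|<\kappa/2.$$

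Since $m\le\Delta$, we have $|F_i(x^*)|\ge\kappa$ for $i\in S$, so $S\subset\hat S$. If $i$ is at distance at least $m$ from $S$, then $F_i(x^*)=0$, so $i\notin\hat S$. ∎
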